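# A Sharp Chebyshev Threshold for Recovering Thresholded Sparse Signals in t Matching Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding Orthogonal Multi Matching Pursuit recovers a $K$-sparse signal $x$ whose nonzero entries have magnitude at least $a$, provided $\|x\|/a<(1-\delta)/(2\delta)$, where $\delta$ is a restricted isometry constant. We determine how far this ratio can be raised by algorithms that see the sensing matrix only through products and apply its transpose $t$ times. For $\delta\le1/\sqrt2$, $K>t$, and an isometry order that is a sufficiently large multiple of $K$, the limit is $T_t(1/\delta)$, where $T_t$ is the Chebyshev polynomial. Below this value an explicit pursuit succeeds. Above it, for every isometry order, all randomized algorithms fail with high probability on a suitable wide random matrix with $N$ columns, even when they are also allowed $\frac12N^{1/(36t)}$ products with the matrix itself.

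## 1 Introduction

Compressed sensing asks for a $K$-sparse vector $x\in\mathbb R^N$, given an $m\times N$ matrix $\Phi$ and the measurements
$$y=\Phi x.\tag{1.1}$$
Greedy methods such as orthogonal multi matching pursuit [15, 17], CoSaMP [12], subspace pursuit [5] and hard thresholding pursuit [7] alternate between two kinds of work. A *matching step* correlates a residual $r$ with all $N$ columns, that is, it computes $\Phi^*r$. The remaining work involves only the selected columns.

Thresholding Orthogonal Multi Matching Pursuit (TOMMP) was introduced in [1] for signals with $|x_i|\ge a$ on their support. It selects indices in batches of size $s$. Theorem 3.1 of [1] guarantees exact recovery if the restricted isometry constant $\delta$ of order $s\lceil K/s\rceil+K$ satisfies
$$\delta<b<\tfrac12,\qquad \|x\|<\frac{1-b}{2b}\,a.\tag{1.2}$$
Under (1.2) we have $\|\Phi^*y-x\|_\infty\le\delta\|x\|<a/2$, so one matching step already reveals the support. This raises the question of how large $\|x\|/a$ can be when $t$ matching steps are allowed.

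In this paper we show that, for $\delta\le1/\sqrt2$, $K>t$ and a sufficiently large isometry order, the answer is
$$T_t(1/\delta).$$
For $\delta=0.1$, condition (1.2) requires a ratio below $4.5$, while the limits for one, two and three steps are $10$, $199$ and $3970$.

The main result is the lower bound, Theorem 3.2. It applies to every randomized algorithm that learns about $\Phi$ through products. The algorithm may use exact arithmetic, choose the vectors $r$ freely, and compute many products $\Phi v$. The hard matrices are very wide and satisfy the restricted isometry property of any prescribed order. If $K$ is large enough, all nonzero entries of the hard signal lie in $[a,2a]$.

Theorem 3.1 gives the matching algorithm. It handles every ratio below $T_t(1/\delta)/(1+\varepsilon)$ with isometry order $(10t^2/\varepsilon)^{2t}K$, and the ratio $T_t(1/\delta)/4$ with order $66t^3K$.

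Iteration bounds logarithmic in $\|x\|/a$ are known for particular algorithms [5, 7]. In [7], each iteration multiplies the admissible ratio by $\sqrt{1-\delta^2}/(\sqrt2\,\delta)$, at the smaller order $3K$. Our factor tends to $(1+\sqrt{1-\delta^2})/\delta$. Momentum has been combined with hard thresholding in [10, 11], and [11] obtains a nearly optimal accelerated rate once the support has been found.

For linear systems, the optimality of the Chebyshev rate goes back to Nemirovsky and Yudin [13]. Lower bounds for randomized solvers are given in [3, 6]; see also [4]. Those results concern approximate solutions that need not be sparse. Here the task is to locate a small support, and columns that have been found may be read in full and used in least squares problems.

We use several known ideas: the Chebyshev semi-iteration [9], tridiagonal worst cases in the tradition of [13], Gaussian conditioning [2], chains that a randomized method must uncover link by link [16], and truncated likelihood ratios for a planted object [14].

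### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Phi^*$ for the transpose, $\Phi_\Gamma$ for the submatrix with columns in $\Gamma$, and $S:=\operatorname{supp}(x)$. The signal class is
$$X(K,a,\rho):=\{x:\ |S|\le K,\ \ |x_i|\ge a\text{ for }i\in S,\ \ \|x\|\le\rho a\}.$$
The Chebyshev polynomials $T_k$ and $U_k$ both satisfy $p_{k+1}(z)=2zp_k(z)-p_{k-1}(z)$, with $T_0=U_0=1$, $T_1=z$ and $U_1=2z$. On $[-1,1]$ we have $|T_k|\le1$ and $|U_k|\le k+1$. Put
$$\tau_k:=T_k(1/\delta)=\cosh\big(k\operatorname{arccosh}(1/\delta)\big)\quad(k\ge0),\qquad \tau_{-1}:=0.$$

## 2 Algorithm

We first describe the class of methods covered by the lower bound.

**Definition 2.1.** A *$(t,Q)$-algorithm* receives $y$ and all parameters of the problem. Its only access to $\Phi$ consists of at most $t$ matching steps $r\mapsto\Phi^*r$ and at most $Q$ forward products $v\mapsto\Phi v$, in any order. Its queries and output are arbitrary measurable functions of $y$, the earlier answers and a random seed.

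Reading a column is one forward product. Thus $t$ iterations of TOMMP$(s,a)$ form a $(t,st^2)$-algorithm, and the other pursuits named above are covered in the same way.

The following algorithm selects indices as multi matching pursuit does, but updates the coefficients by the Chebyshev recurrence.

**Algorithm: Chebyshev Multi Matching Pursuit (CMMP)**

**Input:** $\Phi$, $y$, $a$, $\delta$, and batch sizes $s_0,\dots,s_{t-1}$.

**Initialization Stage:** Let $\Lambda_0:=\emptyset$ and $x^{-1}:=x^0:=0$. Let $\omega_0:=1$ and $\omega_k:=2\tau_k/(\delta\tau_{k+1})$ for $k\ge1$.

**Iteration Stage:** For $k=0,\dots,t-1$:

- *Step 1:* Compute $c^k:=\Phi^*(y-\Phi x^k)$.
- *Step 2:* Form $\Lambda_{k+1}$ by adding to $\Lambda_k$ the $s_k$ indices outside $\Lambda_k$ with the largest $|c^k_i|$.
- *Step 3:* Put $\tilde x^{k+1}:=(1-\omega_k)x^{k-1}+\omega_k(x^k+c^k)$. Let $x^{k+1}$ equal $\tilde x^{k+1}$ on $\Lambda_{k+1}$ and zero elsewhere.

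**Output:** The least squares solution on $\Lambda_t$, with entries of magnitude below $a/2$ set to zero.

CMMP is a $(t,\sum_ks_k)$-algorithm. For $t=1$ it performs the selection, least squares fit and thresholding of the first iteration of TOMMP$(s_0,a)$.

## 3 Analysis of the Algorithm and Its Optimality

### 3.1 Recovery below the threshold

**Definition 3.1.** (Restricted Isometry Property) The matrix $\Phi$ satisfies RIP$(n,\delta)$, where $0<\delta<1$, if
$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$
for every $v$ with at most $n$ nonzero entries.

In this subsection $|S|\le K$, all $s_k>K$, and $\Phi$ satisfies RIP$(n,\delta)$ with $K+\sum_ks_k\le n\le N$. Put
$$\Gamma:=S\cup\Lambda_t,\qquad A:=(I-\Phi_\Gamma^*\Phi_\Gamma)/\delta,$$
so that $\|A\|\le1$. We restrict all vectors to $\Gamma$ and define
$$u^k:=\tau_k(x-x^k),\qquad d^k:=\tau_{k+1}(\tilde x^{k+1}-x^{k+1}),$$
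$$p^0:=Ax,\qquad p^k:=2(Au^k-u^{k-1})\quad(k\ge1).$$

**Lemma 3.1.** *For $0\le k<t$ the vector $d^k$ vanishes on $\Lambda_{k+1}$, and*
$$u^{k+1}=u^{k-1}+p^k+d^k,\tag{3.1}$$
$$p^k_i+d^k_i=(\tau_{k+1}-\tau_{k-1})x_i\quad\text{for }i\in\Gamma\setminus\Lambda_{k+1},\tag{3.2}$$
$$\|d^k\|_\infty\le\|p^k\|/\sqrt{s_k-K}.\tag{3.3}$$

*Proof.* The first claim is immediate from Step 3. On $\Gamma$ we have $x-x^k-c^k=\delta A(x-x^k)$. Also $1-\omega_k=-\tau_{k-1}/\tau_{k+1}$. Hence
$$\tau_{k+1}(x-\tilde x^{k+1})=u^{k-1}+p^k,$$
which is (3.1). Since $x^{k+1}$ and $x^{k-1}$ vanish outside $\Lambda_{k+1}$, (3.2) follows.

Outside $\Lambda_k$ we have $\tilde x^{k+1}=\omega_kc^k$. So every newly selected index satisfies $\tau_{k+1}|\tilde x_i^{k+1}|\ge\|d^k\|_\infty$. At least $s_k-K$ of these indices lie outside $S$, and there $\tau_{k+1}\tilde x^{k+1}_i=-p^k_i$. This gives (3.3). $\square$

The next lemma uses the usual energy of a three-term recurrence. The point is that, after the first step, discarding coordinates outside $S$ does not change this energy.

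**Lemma 3.2.** *If $K/(s_k-K)\le\theta^2$ for all $k$, where $\theta>0$, then $\|p^k\|\le2(1+2\theta)^k\|x\|$ for $0\le k<t$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$ put
$$E_k:=\|u^k\|^2-2\langle Au^k,u^{k-1}\rangle+\|u^{k-1}\|^2.$$
Then $E_k=\frac14\|p^k\|^2+\|u^k\|^2-\|Au^k\|^2\ge\frac14\|p^k\|^2$. By (3.3), $\|d^k_S\|\le\theta\|p^k\|$. By (3.1),
$$E_{k+1}-E_k=\langle u^{k+1}-u^{k-1},\,u^{k+1}+u^{k-1}-2Au^k\rangle=\langle p^k+d^k,d^k\rangle.$$
By (3.2), only coordinates in $S$ contribute to the last product. It is therefore at most $(\theta+\theta^2)\|p^k\|^2$, and $E_{k+1}\le(1+2\theta)^2E_k$.

Finally, $E_1=\|x\|^2+\|d^0\|^2-\|p^0\|^2$. Outside $S$ each $d_i^0$ is either $0$ or $-p^0_i$. Hence $E_1\le\|x\|^2+\|d^0_S\|^2\le(1+\theta^2)\|x\|^2$, and the claim follows. $\square$

**Theorem 3.1.** *Let $t\ge1$ and let $\Phi$ satisfy RIP$(n,\delta)$ with $n\le N$. With suitable batch sizes of total at most $n$, CMMP recovers every $x\in X(K,a,\rho)$ in $t$ matching steps in each of the following cases:*

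*(i) $0<\varepsilon\le1$, $\ \rho<T_t(1/\delta)/(1+\varepsilon)$ and $n\ge(10t^2/\varepsilon)^{2t}K$;*

*(ii) $\delta\le1/\sqrt2$, $\ \rho\le T_t(1/\delta)/4$ and $n\ge66t^3K$.*

*Proof.* It suffices to prove $S\subset\Lambda_t$, because $\Phi_{\Lambda_t}$ is injective.

(i) Let $M:=\lceil8t^2/\varepsilon\rceil$. Working downward from $k=t-1$, define
$$n_k:=K+\sum_{j>k}s_j,\qquad s_k:=K+M^2n_k.$$
Then $n_{k-1}\le(M^2+2)n_k$, so $K+\sum_ks_k\le(M^2+2)^tK\le n$.

Lemma 3.2 with $\theta=1/M$ gives $\|p^k\|\le3\|x\|$. The vector $d^k$ has at most $n_k$ nonzero entries, so (3.3) gives $\|d^k\|\le3\|x\|/M$. Solving (3.1), we obtain
$$u^t=T_t(A)x+\sum_{k=0}^{t-1}U_{t-1-k}(A)d^k.$$
Thus $\|u^t\|\le(1+3t^2/M)\|x\|$, and $\|x-x^t\|\le(1+\varepsilon)\|x\|/\tau_t<a$. No index of $S$ can therefore lie outside $\Lambda_t$.

(ii) Take $s_k:=(1+64t^2)K$ and $\theta:=1/(8t)$. For $t\ge2$ we have $\tau_t\ge\tau_2\tau_{t-2}\ge3\tau_{t-2}$. So $\tau_t-\tau_{t-2}\ge\frac23\tau_t$ for all $t\ge1$. If $i\in S\setminus\Lambda_t$, then (3.2), (3.3) and Lemma 3.2 give
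$$\tfrac23\tau_ta\le(1+\theta)\|p^{t-1}\|\le2e^{1/4}\|x\|<\tfrac83\|x\|.$$
This contradicts $\|x\|\le\tau_ta/4$. $\square$

### 3.2 The example

The example starts from an extremal tridiagonal system.

**Lemma 3.3.** *Let $0<\beta\le1/\sqrt2$ and $t\ge1$. There are a symmetric tridiagonal matrix $J$ of size $t+1$ and a vector $\xi$ such that*
$$\|J-I\|\le\beta,\qquad J\xi\in\operatorname{span}(e_1),\qquad \xi_j\ge\xi_{t+1}=1\ \text{ for all }j,\qquad\|\xi\|=T_t(1/\beta).$$

*Proof.* For $0\le k\le t$ let $\mu_k:=1-\beta\cos(k\pi/t)$. Let $w_0=w_t=\frac12$ and $w_k=1$ otherwise. Put
$$D:=\operatorname{diag}(\mu_k),\qquad z_k:=\sqrt{w_k/\mu_k},\qquad f_k:=(-1)^kz_k.$$
The vectors $Dz,\dots,D^{t+1}z$ are independent, since the $\mu_k$ are distinct and positive. Gram–Schmidt turns them into an orthonormal basis in which $D$ is tridiagonal. Let $J$ and $\xi$ represent $D$ and $z$ in this basis. The first two claims follow.

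For $1\le j\le t$, discrete orthogonality of cosines gives
$$\langle f,D^jz\rangle=\sum_kw_k(-1)^k\mu_k^{j-1}=0.$$
So $f/\|z\|$ is the last basis vector, up to sign. Moreover $f=p(D)z$ with $p(\mu)=T_t((1-\mu)/\beta)$. Therefore $\|z\|^2=\langle f,p(D)z\rangle=p(0)\langle f,z\rangle$, that is, $\|\xi\|=T_t(1/\beta)|\xi_{t+1}|$. After changing signs of basis vectors and rescaling $\xi$, we have $\xi\ge0$ and $\xi_{t+1}=1$.

For $j\le t$, let $\xi'$ be $\xi$ with its first $j-1$ entries set to zero. The entries of $J\xi'$ after the $j$th vanish. Hence
$$\sum_{i>j}\xi_i^2\le\|(J-I)\xi'\|^2\le\tfrac12\sum_{i\ge j}\xi_i^2,$$
and $\xi_j^2\ge\sum_{i>j}\xi_i^2\ge1$. $\square$

**Parameters.** Fix $\delta\le1/\sqrt2$, $t\ge1$, $K\ge t+1$, $\rho>T_t(1/\delta)$ and $n\ge1$. Choose $0<\gamma\le\min\{1/6,\delta/2\}$ so small that $\beta:=\delta-\gamma$ satisfies
$$T_t(1/\beta)+\gamma\le(1-\gamma)\rho.$$
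We use the standard Gaussian estimate [8, Chapter 9]. There is an absolute constant $C_0\ge1$ such that, if $W$ is an $m\times N$ standard Gaussian matrix and $m\ge C_0\gamma^{-2}s\ln N$, then $W/\sqrt m$ satisfies RIP$(s,\gamma/2)$ with probability at least $3/4$.

Take an integer $L$ such that
$$N:=L^{36t},\qquad m:=\lceil C_0\gamma^{-2}(n+K)\ln N\rceil,\qquad L\ge\max\{100,\rho,4K,m\}.\tag{3.4}$$
Every sufficiently large $L$ will do. Put $\sigma:=L^{-5}$ and $\eta:=L^{-8}$.

**Levels.** Take $J,\xi$ from Lemma 3.3. If $K\ge\rho^2$, let $k_j:=\lfloor\xi_j^2\rfloor$. Otherwise let $k_j:=1$. In both cases $\sum_jk_j\le K$. Keeping $m,N,L$ fixed, we replace $K$ by this sum.

Split the *labels* $1,\dots,K$ into consecutive blocks $B_1,\dots,B_{t+1}$ of sizes $k_j$. Labels in $B_\ell$ have *level* $\ell$, and $B_{t+1}=\{K\}$. Let $F$ have the orthonormal columns $\mathbf 1_{B_j}/\sqrt{k_j}$, and put
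$$G:=I+F(J-I)F^*,\qquad x^\circ:=F\xi.$$
Then $\|G-I\|\le\beta$, $\|x^\circ\|=T_t(1/\beta)$ and $x^\circ_i\ge1$. With the first choice of $k_j$, also $x_i^\circ<\sqrt2$. Furthermore,
$$Gx^\circ\text{ is supported on }B_1,\qquad G_{il}=0\text{ if the levels of }i,l\text{ differ by more than }1.\tag{3.5}$$

**The random instance.** Let $\pi:\{1,\dots,K\}\to\{1,\dots,N\}$ be a uniformly random injection with image $S$. Let $\Sigma$ equal $G$ on $S$, through $\pi$, and the identity elsewhere. Note that $\frac14I\preceq\Sigma\preceq2I$. With independent standard Gaussian $W\in\mathbb R^{m\times N}$ and $g\in\mathbb R^K$, define
$$Z:=W\Sigma^{1/2},\qquad\Phi:=Z/\sqrt m,\qquad x_{\pi(i)}:=x_i^\circ+\sigma g_i,\qquad x_{S^c}:=0.$$
The small perturbation of the amplitudes prevents an algorithm from identifying columns through exact linear relations.

**Lemma 3.4.** *Put $a:=1-\gamma$. If $\|g\|^2\le L^3$, then $x\in X(K,a,\rho)$ and its nonzero entries lie in $[\frac12,L]$. With the first choice of $k_j$ they lie in $[a,2a]$. With probability at least $\frac12$, both $\|g\|^2\le L^3$ and RIP$(n,\delta)$ for $\Phi$ hold.*

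*Proof.* The claims about $x$ follow from $\sigma\|g\|\le L^{-7/2}\le\gamma$. Markov's inequality gives $\mathbb P(\|g\|^2>L^3)\le L^{-2}$.

The matrix $\Sigma^{1/2}$ maps $n$-sparse vectors to $(n+K)$-sparse vectors. So with probability at least $3/4$, the isometry constant of order $n$ of $\Phi$ is at most $\beta+(1+\beta)\gamma/2\le\delta$. $\square$

### 3.3 Failure above the threshold

We shall show that level $\ell$ cannot be found with fewer than $\ell$ matching steps.

Fix a deterministic $(t,L-1)$-algorithm. By rescaling, we let it query $Z$ and receive $y=Zx$. We may assume that its matching vectors $r_1,r_2,\dots$ are orthonormal.

We use the following form of Gaussian conditioning. It follows by induction from the independence of orthogonal components of a standard Gaussian vector.

> **(GC)** Suppose a standard Gaussian matrix $W$ is probed by adaptively chosen products $W^*r$ and $Wv$. Let $P$ and $P'$ project onto the orthogonal complements of the vectors $r$ and $v$ used so far. Given the answers, $PWP'$ is distributed as $P\widetilde WP'$, where $\widetilde W$ is an independent copy of $W$.

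Let $\mathcal V$ be the span of the forward queries made so far. For a label $i$, let $\mathcal V_i$ be obtained from $\mathcal V$ by setting the coordinates $\pi(l)$, $l\ne i$, to zero. Let $\lambda_i$ be the squared norm of the projection of $e_{\pi(i)}$ onto $\mathcal V_i$. It never decreases, and it equals $1$ once column $\pi(i)$ has been read.

Every $v\in\mathcal V$ satisfies $v_{\pi(i)}^2\le\lambda_i(v_{\pi(i)}^2+\|v_{S^c}\|^2)$. Hence
$$\lambda_i\le\eta\quad\Longrightarrow\quad|v_{\pi(i)}|\le\sqrt{2\eta}\,\|v_{S^c}\|\ \text{ for all }v\in\mathcal V.\tag{3.6}$$
A label $i$ of level $\ell$ is *exposed early* if a forward query raises $\lambda_i$ above $\eta$ while fewer than $\ell$ matching steps have been made. The run is *clean* as long as no label has been exposed early.

Now fix a label $i$ of level $\ell$ and write $\iota:=\pi(i)$. Let $Y$ consist of the columns $\pi(l)$, $l\ne i$, of $Z$. Let $u$ be the component of $e_\iota$ orthogonal to the current $\mathcal V_i$. At the $k$th matching step, if $u\neq0$, put
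$$\zeta_k:=\langle r_k,Zu\rangle/\|u\|.$$
Put $q_k:=Y^*r_k$, and let $\Delta_k$ be the $k$-dimensional volume spanned by $q_1,\dots,q_k$, with $\Delta_0=1$. We call the step *$i$-regular* if
$$|\zeta_k|\le5\sqrt{\ln L}\qquad\text{and}\qquad\Delta_k\ge L^{-5k}.$$

**Lemma 3.5.** *With probability at least $1-3L^{-2}$, we have $\|g\|^2\le L^3$ and every matching step $k<\ell$ made while the run is clean is $i$-regular.*

*Proof.* Condition on $\pi$ and on $g$ with $\|g\|^2\le L^3$, and identify labels with their positions. Write $\langle v,w\rangle_\Sigma:=v^*\Sigma w$. Let $\Pi$ be the $\Sigma$-orthogonal projection onto $\mathcal U:=\mathcal V+\operatorname{span}(x)$.

Regard $y=Zx$ as a first forward product. By (GC), for any vector $c$ determined by the past, $\langle r_k,Zc\rangle$ is conditionally Gaussian with
$$\text{mean }\langle r_k,Z\Pi c\rangle\quad\text{and standard deviation }\|c-\Pi c\|_\Sigma.\tag{3.7}$$

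Let $f_0,f_1,\dots$ be the $\Sigma$-orthonormalization of $x$ and the forward queries, taken in order. By (GC), the component of $Zf_j$ orthogonal to the matching vectors that precede it is standard Gaussian in dimension at most $m$. The squared norms of these components have expected sum at most $L^2$. Outside an event of probability $L^{-2}$, their running sum never exceeds $L^4$. As long as it does not, the Cauchy–Schwarz inequality gives
$$|\langle r_k,Z\Pi c\rangle|\le L^2\|\Pi c\|_\Sigma.\tag{3.8}$$
Consider a step $k<\ell$ at which the run is clean and the running sum is at most $L^4$. Then (3.6) applies to all labels of level at least $k$.

*The size of $\zeta_k$.* Let $w=\alpha x+v$ with $v\in\mathcal V$ and $\|w\|_\Sigma=1$. Then $\|v_{S^c}\|\le\|w\|\le2$. So $|v_l|\le3\sqrt\eta$ for all labels $l$ of level at least $k$. Looking at label $K$, where $x_K\ge\frac12$, we get $|\alpha|\le6$.

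Since $\ell>k\ge1$, (3.5) shows that $\Sigma e_\iota$ is orthogonal to $x^\circ$ and is supported on levels at least $k$. Its norm is at most $2$. Also $\|u-e_\iota\|_\Sigma\le2\sqrt\eta$. Therefore
$$|\langle u,w\rangle_\Sigma|\le12\sigma\|g\|+6\sqrt{K\eta}+2\sqrt\eta\le20L^{-7/2}.$$
Thus $\|\Pi u\|_\Sigma\le20L^{-7/2}$. Since $\|u\|\ge\frac12$, (3.7) and (3.8) show that $\zeta_k$ has conditional mean of magnitude at most $1$ and variance at most $2$. Hence $|\zeta_k|>5\sqrt{\ln L}$ has conditional probability at most $2L^{-4}$.

*The size of $\Delta_k$.* Fix labels $l_j\in B_j$ and let
$$M_k:=(\langle r_j,Ze_{l_{j'}}\rangle)_{j,j'\le k},\qquad\det M_0:=1.$$
None of $l_1,\dots,l_k$ equals $i$, so $\Delta_k\ge|\det M_k|$. If $\det M_{k-1}\ne0$, expansion along the last row gives
$$\det M_k/\det M_{k-1}=\langle r_k,Zc\rangle.$$
Here $c$ is determined by the past, is supported on $l_1,\dots,l_k$, and has $c_{l_k}=1$.

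Let $z=c-\alpha x-v$ with $v\in\mathcal V$. Since $v_{S^c}=-z_{S^c}$, (3.6) gives $|v_K|,|v_{l_k}|\le\|z\|$. Coordinate $K$ then gives $|\alpha|\le4\|z\|$. Coordinate $l_k$ gives $1\le L|\alpha|+2\|z\|\le5L\|z\|$. Hence $\|c-\Pi c\|_\Sigma\ge1/(10L)$. By (3.7), the ratio of determinants has magnitude below $L^{-5}$ with conditional probability at most $8L^{-4}$.

Adding all exceptional probabilities gives at most $2L^{-2}+10tL^{-4}\le3L^{-2}$. $\square$

The next lemma says that regular steps carry too little information to locate $\iota$.

**Lemma 3.6.** *Let $H_i$ be the event that $x_\iota\in[\frac12,L]$, label $i$ is exposed early, and all matching steps before this exposure are $i$-regular. Then $\mathbb P(H_i)\le L^{-2}$.*

*Proof.* Condition on the amplitude $x_\iota\in[\frac12,L]$ and on the positions of the other labels. Let $D$ be $Z$ with the columns of $Y$ removed. It has $N'=N-K+1\ge N/2$ columns, and $\iota$ is uniform among them. Apart from $\psi:=De_\iota$, these columns are independent standard Gaussian vectors. We change the law in three stages.

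*Stage 1: separating $y$ from the perturbation.* Let $g'$ and $x'$ be $g$ and $x^\circ$ with entry $i$ removed, so that
$$y=Y(x'+\sigma g')+x_\iota\psi.$$
Put $\sigma':=\sigma/x_\iota\in[L^{-6},2L^{-5}]$. Define a law $\mathbb P_1$ by keeping this formula for $y$ and taking
$$\psi:=\psi^\circ-\sigma'Yg',$$
where $(Y,\psi^\circ)$ has the original law of $(Y,\psi)$ and is independent of $g'$. Under $\mathbb P_1$ the input $y=Yx'+x_\iota\psi^\circ$ does not involve $g'$.

Given $Y$, the original $\psi$ is Gaussian with covariance $\nu^2I$, where $\nu^2=1/(G^{-1})_{ii}\ge\frac14$. The relative entropy between the two laws of $(Y,g',\psi)$ is therefore
$$\frac{\sigma'^2\,\mathbb E\|Yg'\|^2}{2\nu^2}\le16L^{-8}.$$
Pinsker's inequality gives
$$\mathbb P(H_i)\le\mathbb P_1(H_i)+3L^{-4}.\tag{3.9}$$

*Stage 2: forward products.* Given $Y$ and $\psi^\circ$, the input is fixed and all queries reduce to queries to $D$. Orthonormalize the forward queries to $D$ as $v_1,v_2,\dots$, omitting dependent ones. They span $\mathcal V_i$, and $\lambda_i=\sum_jv_{j,\iota}^2$.

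Let $P$ and $P'$ project off the matching vectors and the $v_j$ used so far. The *new part* of a forward answer is $b_j:=PDv_j$. The new part of a matching answer is $P'D^*r_k$. The rest of each answer is determined by earlier answers, so the run is a function of the new parts.

Stop the run, without answering, at a query that raises $\lambda_i$ above $\eta$ or at the $\ell$th matching step. The stopped run and $\iota$ determine whether $H_i$ occurs. At each moment put
$$h:=P\Big(\psi-\sum_jv_{j,\iota}b_j\Big),$$
where the sum is over answered queries. Under $\mathbb P_1$ this vector equals $PDu$.

Condition also on $\iota$ and $g'$, and apply (GC) with $De_\iota=\psi$ as a first product. The new parts then have the following conditional laws.

- **(a)** At a matching step, the component along $u/\|u\|$ is $\zeta_k=\langle r_k,h\rangle/\|u\|$. The component orthogonal to $u$ is standard Gaussian on $\mathcal V_i^\perp\cap u^\perp$.
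- **(b)** At a forward query, $b_j$ is Gaussian on the range of $P$. Its mean is $v_{j,\iota}h/\|u\|^2$ and its covariance is $(1-\kappa_j)I$, where $\kappa_j:=v_{j,\iota}^2/\|u\|^2$.

Define $\mathbb P_2$ by keeping rule (a) and the formula for $h$, but drawing each $b_j$ as a standard Gaussian vector on the range of $P$.

In dimension at most $m$, and for $\kappa\le\frac12$, the relative entropy of $\mathcal N(0,I)$ with respect to $\mathcal N(\mu,(1-\kappa)I)$ is at most $\|\mu\|^2+m\kappa^2$. In the stopped run,
$$\sum_jv_{j,\iota}^2\le\eta,\qquad\|u\|^4\ge\tfrac12,\qquad\|h\|^2\le2\|\psi\|^2+2\eta\sum_j\|b_j\|^2.$$
Averaging over all variables, we have $\mathbb E_2\|\psi\|^2\le3m$ and $\mathbb E_2\sum_j\|b_j\|^2\le Lm$. By the chain rule, the relative entropy of $\mathbb P_2$ with respect to $\mathbb P_1$ is at most
$$4\eta(3m+\eta Lm)+4m\eta^2\le13L^{-7}.$$
Hence
$$\mathbb P_1(H_i)\le\mathbb P_2(H_i)+3L^{-7/2}.\tag{3.10}$$

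*Stage 3: matching steps.* Let $\mathbb P_0$ be the law under which all new parts are standard Gaussian on their subspaces. Under $\mathbb P_0$ the run can be generated to its end independently of $\iota$. The sum of $\lambda_i$ over the $N'$ possible values of $\iota$ is $\dim\mathcal V_i\le L$. So
$$\mathbb P_0(H_i)\le\frac{L}{\eta N'}\le2L^{9-36t}.\tag{3.11}$$

To compare $\mathbb P_2$ with $\mathbb P_0$, condition on $Y,\psi^\circ,\iota$ and integrate out $g'$. Under $\mathbb P_2$, the vector $g'$ enters the run only through
$$\zeta_k=(\text{a function of the past})-\sigma'\langle q_k,g'\rangle/\|u\|.$$
The past reveals only $\langle q_j,g'\rangle$ for $j<k$. When $\Delta_{k-1}>0$, (GC) therefore shows that $\zeta_k$ is conditionally Gaussian with standard deviation at least
$$\sigma'\operatorname{dist}\big(q_k,\operatorname{span}(q_1,\dots,q_{k-1})\big)=\sigma'\Delta_k/\Delta_{k-1}.$$
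Under $\mathbb P_0$ it is standard Gaussian. All other conditional laws coincide.

On a run in $H_i$ with $j\le t$ matching steps, all these standard deviations are positive. By regularity, the likelihood ratio is at most
$$\prod_{k=1}^j\frac{e^{\zeta_k^2/2}\,\Delta_{k-1}}{\sigma'\Delta_k}\le L^{13j}L^{6j}L^{5j}\le L^{24t}.$$
With (3.11) this gives $\mathbb P_2(H_i)\le2L^{9-12t}\le2L^{-3}$. Now (3.9) and (3.10) prove the lemma. $\square$

**Theorem 3.2.** *Let $0<\delta\le1/\sqrt2$, $t\ge1$, $K\ge t+1$, $a>0$ and*
$$\rho>T_t(1/\delta).$$
*Let $n\ge1$ be arbitrary, and let $L,m,N$ satisfy (3.4). There is a probability distribution on pairs $(\Phi,x)$, where $\Phi\in\mathbb R^{m\times N}$ satisfies RIP$(n,\delta)$ and $x\in X(K,a,\rho)$, such that every $(t,Q)$-algorithm with $Q\le L/2$ finds $\operatorname{supp}(x)$ with probability at most $8/L$. If $K\ge\rho^2$, all nonzero entries of $x$ lie in $[a,2a]$.*

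*Proof.* By scaling, assume $a=1-\gamma$. First consider the unconditioned instance of Section 3.2, and fix the random seed of the algorithm. Let the algorithm finish by reading the columns in its proposed support, if there are at most $K$ of them. It then makes at most $L-1$ forward queries.

If it succeeds, then $\lambda_K=1$. Label $K$ has level $t+1$, so some label is exposed early. Take the first query that exposes a label early, and let $i$ be such a label. The preceding matching steps were made while the run was clean, and their number is less than the level of $i$. So either the exceptional event of Lemma 3.5 for $i$ occurs, or $H_i$ occurs.

Summing over $i$, the success probability is at most $4KL^{-2}\le4/L$. This bound persists after averaging over the seed. Finally, condition the instance on the event of Lemma 3.4. This enforces all the hypotheses and at most doubles the success probability. $\square$

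**Corollary 3.1.** *Let $\delta\le1/\sqrt2$, and consider $K$-sparse signals with all nonzero magnitudes in $[a,2a]$.*

*(i) If $T_t(1/\delta)<\sqrt K$, then for no $n$ and $Q$ independent of $N$ does a $(t,Q)$-algorithm recover each such signal with probability at least $\frac12$ for every matrix satisfying RIP$(n,\delta)$.*

*(ii) If $T_t(1/\delta)\ge8\sqrt K$, then CMMP recovers all such signals in $t$ matching steps under RIP$(66t^3K,\delta)$.*

*Both boundaries lie at*
$$t=\frac{\ln K}{2\operatorname{arccosh}(1/\delta)}+O(1),$$
*with an absolute implied constant.*

*Proof.* For (i), apply Theorem 3.2 with $\rho=\sqrt K$ and $L$ large. The requirement $K\ge t+1$ holds because $T_t(1/\delta)^2\ge t+1$ by Lemma 3.3. For (ii), apply Theorem 3.1(ii) with $\rho=2\sqrt K$. The last claim follows from the formula for $\tau_t$ and from $\operatorname{arccosh}(1/\delta)\ge\ln(1+\sqrt2)$. $\square$

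Theorems 3.1 and 3.2 show how far condition (1.2) can be relaxed. With one matching step the limit is $1/\delta$, and TOMMP itself approaches it as $s/K$ grows. With $t$ steps the limit is $T_t(1/\delta)$, and neither knowledge of $a$ nor least squares on the selected columns can raise it. The lower bound concerns very wide matrices accessed through products, so it does not cover decoders that preprocess all of $\Phi$. It holds at every isometry order, including the one in [1]. Our matching algorithm needs a larger order, and we have not determined the exact limit at a fixed order such as $2K$.
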